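\documentclass[11pt, a4paper]{article}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}

\begin{document}

\title{\Large\bfseries A Short Proof of the Tracking Bound\\
for a Predictable Drifting Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the non-asymptotic error bound of Belitser and Serra
for online tracking of a predictable parameter of a time series. The recursion
is split into a noise part and a noise-free part. The first is bounded by
orthogonality. The second is known one step earlier than the estimator, so the
conditional excitation assumption applies to it directly. No products of random
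matrices and no summation by parts are needed, and the constant in the noise term
improves. We also prove the moment bound that enters the theorem, and obtain the
$L_p$ version from the same splitting.
\end{abstract}

{\bf Keywords:}
non-asymptotic error bound;
online tracking;
persistence of excitation;
predictable parameter;
stochastic approximation.

\tableofcontents

\section{Introduction}

When the law of a data stream changes over time, an estimate of its parameters
has to be revised with each new observation. Large revisions let in noise and
small ones leave the estimate behind its target. An error bound that displays both
effects tells us how large the revisions should be.

Consider a time series $X_0,X_1,\ldots$ and a characteristic
$\theta_k\in\mathbb{R}^d$ of the conditional law of $X_k$ given the past. Thus
$\theta_k$ is itself a function of the past. It is tracked by the recursion
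$\hat\theta_{k+1}=\hat\theta_k+\gamma_kG_k$, where $\gamma_k$ is a step size and
the gain $G_k$ has conditional mean $-\bm{M}_k(\hat\theta_k-\theta_k)$ for some
random positive definite matrix $\bm{M}_k$.

Recursions of this kind go back to Robbins and Monro \citep{RM} and to Kiefer and
Wolfowitz \citep{KW}; for moving targets see \citep{GL,AMP,B,MPR,CDH} and the
references there. Belitser and Serra \citep{BS,BS2} bounded the $L_1$ tracking
error, under arbitrary dependence between the observations, in terms of the step
sizes and the oscillation of $\theta_k$ over a time window. The difficulty in their
setting is that the smallest eigenvalue of $\bm{M}_k$ is bounded below only in
conditional mean given the data up to time $k-2$. The error
$\hat\theta_k-\theta_k$ depends on $X_{k-1}$, so it may be large exactly when that
eigenvalue is small.

The proof in \citep{BS}, the only one we know, expands the error in products of
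random matrices and applies an Abel transformation. It then conditions backwards
through the products and sums the resulting weights. We replace these steps by two
scalar one-step inequalities. The point is that the noise part of the error needs no
excitation at all, while the noise-free part, when measured from the value of the
parameter at the start of the window, does not depend on $X_{k-1}$. This gives
Theorem~1 of \citep{BS} with a smaller constant in the noise term. All numbering and
comparisons refer to the arXiv version \citep{BS}; we have not seen the full text of
the journal version \citep{BS2}.

Splitting a linear recursion according to its inputs is a classical device
(cf.\ \citep{GL,AMP,MPR}). Khodadadian \citep{K} separates the noise from the
initial error and the drift, as we do, for deterministic uniform contractions. For a
fixed target, Bravo and Cominetti \citep{BC} and Chandak \citep{C} subtract a
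filtered noise sequence from the iterates and analyze the remainder. What we add is
the observation that such a splitting removes the dependence problem described above.

The paper has three further sections. Section~\ref{sec:prelim} fixes the model and
the assumptions. Section~\ref{sec:main} contains the main theorem, its $L_p$ version
and their proofs. Two short lemmas are proved in Section~\ref{sec:proofs}.

\section{Preliminaries}
\label{sec:prelim}

We write $\|x\|$ for the Euclidean norm and $\|x\|_p$ for the $l_p$ norm of
$x\in\mathbb{R}^d$, and $\|Z\|_{L_p}=(\EE\|Z\|^p)^{1/p}$ for a random vector $Z$.
A symmetric matrix $\bm{M}$ has operator norm $\|\bm{M}\|$ and extreme eigenvalues
$\Lambda_{(1)}(\bm{M})\le\Lambda_{(d)}(\bm{M})$, and $\bm{I}$ is the identity matrix.
Relations between random variables hold almost surely.

Let $\FF_{-2}\subseteq\FF_{-1}\subseteq\FF_0\subseteq\cdots$ be a filtration;
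typically $\FF_k=\sigma(X_0,\ldots,X_k)$ for $k\ge0$. The parameter $\theta_k$ is
$\FF_{k-1}$-measurable with values in a compact set $\Theta\subset\mathbb{R}^d$, and
$C_\Theta=\sup_{\theta\in\Theta}\|\theta\|^2$. Starting from an $\FF_{-1}$-measurable
$\hat\theta_0\in\Theta$, the algorithm is
\begin{equation}
\label{eq:alg}
\hat\theta_{k+1}=\hat\theta_k+\gamma_kG_k,\qquad k\ge0,
\end{equation}
with non-random steps $\gamma_k>0$ and $\FF_k$-measurable gains $G_k$. Its error is
$\delta_k=\hat\theta_k-\theta_k$. The assumptions, for all $k\ge0$, are these.
\begin{itemize}
\item[(A1)] The average gain $g_k=\EE[G_k|\FF_{k-1}]$ exists and equals
$-\bm{M}_k\delta_k$, where $\bm{M}_k$ is an $\FF_{k-1}$-measurable symmetric positive
definite matrix and, for constants $0<\lambda_1\le\lambda_2<\infty$,
\[
\EE[\Lambda_{(1)}(\bm{M}_k)|\FF_{k-2}]\ge\lambda_1,\qquad
\Lambda_{(d)}(\bm{M}_k)\le\lambda_2.
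\]
\item[(A2)] The noise $D_k=G_k-g_k$ satisfies $\EE\|D_k\|^2\le C_g$ for a constant $C_g$.
\end{itemize}
In \citep{BS} it is also assumed that $\Lambda_{(d)}(\bm{M}_k)\ge\lambda_1$, which we
do not use.

With $\bm{Q}_i=\bm{I}-\gamma_i\bm{M}_i$, the algorithm reads
\begin{equation}
\label{eq:lin}
\hat\theta_{i+1}=\bm{Q}_i\hat\theta_i+\gamma_i\bm{M}_i\theta_i+\gamma_iD_i,
\qquad \EE[D_i|\FF_{i-1}]=0.
\end{equation}
In particular, each $\hat\theta_i$ is square integrable. If $\gamma_i\lambda_2\le1$,
the eigenvalues of the symmetric matrix $\bm{Q}_i$ lie in $[0,1]$ and the largest is
$1-\gamma_i\Lambda_{(1)}(\bm{M}_i)$. Hence, as in \citep{BS},
\begin{equation}
\label{eq:Q}
\|\bm{Q}_i\|\le1,\qquad
\EE\big[\|\bm{Q}_i\|^2\big|\FF_{i-2}\big]\le
\EE\big[\|\bm{Q}_i\|\,\big|\FF_{i-2}\big]\le1-\gamma_i\lambda_1.
\end{equation}

\section{Main results}
\label{sec:main}

We first state the moment bound that makes the constant $C_1$ below independent of
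the time window. It is Lemma~2 of \citep{BS}, with an explicit meaning given to
``sufficiently small'' steps. The proof is in Section~\ref{sec:proofs}.

\begin{lemma}
\label{lem:moment}
Assume (A1) and (A2), and let $\gamma_i\lambda_2\le1$ for all $i\ge N$ and some
$N\ge0$. Then there is a constant $\bar C_\Theta$ with
$\EE\|\hat\theta_k\|^2\le\bar C_\Theta$ for all $k\ge0$. If $N=0$, one can take
$\bar C_\Theta=(3C_g^{1/2}+2\lambda_2C_\Theta^{1/2})^2/\lambda_1^2$.
\end{lemma}

\begin{theorem}
\label{thm:main}
Assume (A1) and (A2). Let $0\le k_0\le k$ and $\gamma_i\lambda_2\le1$ for
$k_0\le i\le k$. Let $\bar C_\Theta$ be any upper bound for
$\EE\|\hat\theta_{k_0}\|^2$, such as that of Lemma~\ref{lem:moment}. Then
\begin{equation}
\label{eq:main}
\EE\|\delta_{k+1}\|\le
C_1\exp\Big\{-\frac{\lambda_1}{2}\sum_{i=k_0}^k\gamma_i\Big\}
+C_2\Big[\sum_{i=k_0}^k\gamma_i^2\Big]^{1/2}
+C_3\max_{k_0\le i\le k}\EE\|\theta_{i+1}-\theta_{k_0}\|,
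\end{equation}
where $C_1=\sqrt2(\bar C_\Theta+C_\Theta)^{1/2}$, $C_2=C_g^{1/2}$ and
$C_3=1+\lambda_2/\lambda_1$.
\end{theorem}

\begin{remark}
Theorem~1 of \citep{BS} is \eqref{eq:main} with the same $C_1$ and $C_3$ and with the
larger constant $C_2=C_g^{1/2}(1+\lambda_2/\lambda_1)$.
\end{remark}

\begin{proof}
Let $\omega$ be the maximum in \eqref{eq:main}. For $k_0\le i\le k$ define
\begin{equation}
\label{eq:UV}
\begin{aligned}
U_{i+1}&=\bm{Q}_iU_i+\gamma_i\bm{M}_i(\theta_i-\theta_{k_0}),
&\qquad U_{k_0}&=\delta_{k_0},\\
V_{i+1}&=\bm{Q}_iV_i+\gamma_iD_i, & V_{k_0}&=0.
\end{aligned}
\end{equation}
By \eqref{eq:lin} and induction, $U_i+V_i=\hat\theta_i-\theta_{k_0}$, so
\begin{equation}
\label{eq:split}
\delta_{k+1}=U_{k+1}+V_{k+1}-(\theta_{k+1}-\theta_{k_0}).
\end{equation}

The vector $\bm{Q}_iV_i$ is $\FF_{i-1}$-measurable, hence orthogonal to $D_i$ in
$L_2$. As $\|\bm{Q}_i\|\le1$, we get
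$\EE\|V_{i+1}\|^2\le\EE\|V_i\|^2+C_g\gamma_i^2$, and therefore
\begin{equation}
\label{eq:V}
\EE\|V_{k+1}\|\le\|V_{k+1}\|_{L_2}\le\Big[C_g\sum_{i=k_0}^k\gamma_i^2\Big]^{1/2}.
\end{equation}

For $k_0<i\le k$, the vector $U_i$ is a function of $\delta_{k_0}$ and of
$\bm{M}_j,\theta_j$ with $j\le i-1$, so it is $\FF_{i-2}$-measurable. Conditioning on
$\FF_{i-2}$ and using \eqref{eq:Q} gives
\[
\EE\|U_{i+1}\|\le(1-\gamma_i\lambda_1)\EE\|U_i\|+\gamma_i\lambda_2\omega.
\]
That is, $a_i=\EE\|U_i\|-\lambda_2\omega/\lambda_1$ satisfies
$a_{i+1}\le(1-\gamma_i\lambda_1)a_i$. For the first step, the Cauchy--Schwarz
inequality, \eqref{eq:Q} and $\|\delta_{k_0}\|_{L_2}\le C_1$ give
$a_{k_0+1}\le\EE\|\bm{Q}_{k_0}\delta_{k_0}\|\le C_1(1-\gamma_{k_0}\lambda_1)^{1/2}$.
Since $0\le1-\gamma_i\lambda_1\le e^{-\gamma_i\lambda_1}$, it follows that
\begin{equation}
\label{eq:U}
\EE\|U_{k+1}\|\le C_1\exp\Big\{-\frac{\lambda_1}{2}\sum_{i=k_0}^k\gamma_i\Big\}
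+\frac{\lambda_2}{\lambda_1}\,\omega.
\end{equation}
Now \eqref{eq:main} follows from \eqref{eq:split}, \eqref{eq:V}, \eqref{eq:U} and
$\EE\|\theta_{k+1}-\theta_{k_0}\|\le\omega$.
\end{proof}

For bounded gains and almost sure excitation, the same splitting controls all moments.
Only \eqref{eq:V} has to be strengthened, which is done by the next lemma, also proved
in Section~\ref{sec:proofs}.

\begin{lemma}
\label{lem:noise}
Assume (A1), and let $\gamma_i\lambda_2\le1$ and $\|G_i\|\le\bar G$ for
$k_0\le i\le k$ and a constant $\bar G>0$. Then $V_{k+1}$ from \eqref{eq:UV} satisfies
$\|V_{k+1}\|_{L_p}\le2\bar G\big[p\sum_{i=k_0}^k\gamma_i^2\big]^{1/2}$ for every $p\ge1$.
\end{lemma}

\begin{theorem}
\label{thm:Lp}
Under the conditions of Lemma~\ref{lem:noise}, suppose also that
$\Lambda_{(1)}(\bm{M}_i)\ge\lambda_1$ for $k_0\le i\le k$. Then, for every $p\ge1$,
\begin{align*}
\EE\|\delta_{k+1}\|_p^p&\le
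C_1'\,\EE\|\delta_{k_0}\|_p^p\exp\Big\{-p\lambda_1\sum_{i=k_0}^k\gamma_i\Big\}\\
&\qquad+C_2'\Big[\sum_{i=k_0}^k\gamma_i^2\Big]^{p/2}
+C_3'\max_{k_0\le i\le k}\EE\|\theta_{i+1}-\theta_{k_0}\|_p^p,
\end{align*}
where $C_1'=3^{p-1}K_p^p$, $C_2'=C_1'(2\sqrt p\,\bar G)^p$,
$C_3'=C_1'(1+\lambda_2/\lambda_1)^p$ and $K_p=d^{|1/2-1/p|}$.
\end{theorem}

\begin{proof}
Let $\omega_p=\max_{k_0\le i\le k}\|\theta_{i+1}-\theta_{k_0}\|_{L_p}$. The vector
$\delta_{k_0}$ is bounded, because $\lambda_1\|\delta_{k_0}\|\le\|g_{k_0}\|\le\bar G$.
Now $\|\bm{Q}_i\|\le1-\gamma_i\lambda_1$, so \eqref{eq:UV} gives
\[
\|U_{i+1}\|_{L_p}\le(1-\gamma_i\lambda_1)\|U_i\|_{L_p}+\gamma_i\lambda_2\omega_p,
\qquad k_0\le i\le k.
\]
Subtract $\lambda_2\omega_p/\lambda_1$ and iterate as before. With \eqref{eq:split} and
Lemma~\ref{lem:noise} we obtain
\[
\|\delta_{k+1}\|_{L_p}\le
\|\delta_{k_0}\|_{L_p}\exp\Big\{-\lambda_1\sum_{i=k_0}^k\gamma_i\Big\}
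+2\bar G\Big[p\sum_{i=k_0}^k\gamma_i^2\Big]^{1/2}
+\Big(1+\frac{\lambda_2}{\lambda_1}\Big)\omega_p.
\]
Take $p$-th powers, using $(a+b+c)^p\le3^{p-1}(a^p+b^p+c^p)$. Passing to the $l_p$ norm
costs a single factor $K_p^p$, since $\|x\|\le\|x\|_p\le K_p\|x\|$ for $p\le2$ and
$\|x\|_p\le\|x\|\le K_p\|x\|_p$ for $p\ge2$.
\end{proof}

\begin{remark}
Theorem~2 of \citep{BS} states this inequality with the same $C_1'$ and with
$C_2'=3^{p-1}2^pdB_p\bar G^pL^p$ and $C_3'=3^{p-1}L^p$. Here
$L=1+K_p^2\lambda_2/\lambda_1$, $B_p=(18p^{5/2}/(p-1)^{3/2})^p$ for $p>1$, and $B_1\ge1$
is the constant of the Davis inequality. The constants of Theorem~\ref{thm:Lp} are no
larger, because $p^{p/2}\le B_p$ and
\[
L-K_p(1+\lambda_2/\lambda_1)=(K_p-1)(K_p\lambda_2/\lambda_1-1)\ge0.
\]
The argument in \citep{BS} leads to a maximum inside the expectation in the last term.
The proof above gives the form stated there, with the maximum outside.
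\end{remark}

\section{Proofs of the lemmas}
\label{sec:proofs}

The proof of the moment bound in \citep{BS} uses the identity
$\hat\theta_k^T\bm{M}_k\hat\theta_k=\Lambda_{(d)}(\bm{M}_k)\|\hat\theta_k\|^2$, which can
fail for $d\ge2$. We argue instead as for Theorem~\ref{thm:main}. This time it is enough
to remove the most recent noise term.

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Put $\sigma=C_g^{1/2}$, $R=C_\Theta^{1/2}$ and $B=(3\sigma+2\lambda_2R)/\lambda_1$. For
$i\ge1$ let
\[
Y_i=\hat\theta_i-\gamma_{i-1}D_{i-1},\qquad
b_i=\|Y_i\|_{L_2}+\gamma_{i-1}\sigma\ge\|\hat\theta_i\|_{L_2}.
\]
By \eqref{eq:lin}, $Y_i$ is $\FF_{i-2}$-measurable and
$Y_{i+1}=\bm{Q}_iY_i+\gamma_{i-1}\bm{Q}_iD_{i-1}+\gamma_i\bm{M}_i\theta_i$.
Let $i>N$ and $\epsilon_i=\gamma_i\lambda_1/2\le1/2$. By \eqref{eq:Q} and
$(1-2\epsilon_i)^{1/2}\le1-\epsilon_i$,
\begin{align*}
b_{i+1}&\le(1-\epsilon_i)\|Y_i\|_{L_2}+\gamma_{i-1}\sigma+\gamma_i(\lambda_2R+\sigma)\\
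&=(1-\epsilon_i)b_i+\epsilon_i\big[\gamma_{i-1}\sigma+2(\lambda_2R+\sigma)/\lambda_1\big]
\le(1-\epsilon_i)b_i+\epsilon_iB,
\end{align*}
where the last step uses $\gamma_{i-1}\le1/\lambda_1$. Hence $b_i\le\max\{b_{N+1},B\}$ for
all $i>N$. As $\hat\theta_0,\ldots,\hat\theta_N$ are square integrable, the first claim
follows. If $N=0$, then $\|\hat\theta_0\|\le R\le B$ and $b_1\le2R+\sigma/\lambda_1\le B$,
so we can take $\bar C_\Theta=B^2$.
\end{proof}

The last proof, needed only for Theorem~\ref{thm:Lp}, is Hoeffding's convexity argument
\citep{H} applied to the hyperbolic cosine of the norm, the function that Pinelis
\citep{P} uses for vector martingales.

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Put $c_i=2\bar G\gamma_i\ge\|\gamma_iD_i\|$ and $s^2=\sum_{i=k_0}^kc_i^2$. For $p\le2$ the
claim follows from \eqref{eq:V} with $C_g=4\bar G^2$, so let $p>2$. With
$r=\|\bm{Q}_iV_i\|\le\|V_i\|$,
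\[
\|V_{i+1}\|^2\le r^2+c_i^2+2\gamma_iD_i^T\bm{Q}_iV_i.
\]
The right-hand side lies in $[(r-c_i)^2,(r+c_i)^2]$, and its conditional mean given
$\FF_{i-1}$ is the midpoint of this interval. For $t>0$ the function
$w\mapsto\cosh(t\sqrt w)$ is increasing and convex on $[0,\infty)$, being a power series
with positive coefficients. Bounding it by its chord, we get
\begin{align*}
\EE\big[\cosh(t\|V_{i+1}\|)\big|\FF_{i-1}\big]
&\le\tfrac12\cosh(t(r-c_i))+\tfrac12\cosh(t(r+c_i))\\
&=\cosh(tr)\cosh(tc_i)\le\cosh(t\|V_i\|)\,e^{t^2c_i^2/2}.
\end{align*}
Thus $\EE e^{t\|V_{k+1}\|}\le2e^{t^2s^2/2}$. Use $y^p\le(p/(et))^pe^{ty}$ for $y\ge0$ and
take $t=\sqrt p/s$ to conclude that
$\EE\|V_{k+1}\|^p\le2e^{-p/2}(\sqrt p\,s)^p\le(\sqrt p\,s)^p$.
\end{proof}

\end{document}
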